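# Total Variation and Wasserstein Error Analysis of Reflected Gradient Langevin Dynamics on Non-Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected gradient Langevin dynamics (RGLD) treats non-convex constraints with one random sign per coordinate and a mirror step at the boundary. Its known guarantees concern averages of smooth functions. We show that the law of its last iterate converges to the Gibbs distribution in total variation. This holds for every smooth objective and every compact real-analytic domain in dimension $d\ge3$, given a smooth initial density. The scheme is not consistent in total variation, since the mirror creates an error of order one per unit time, and its noise does not smooth. The error disappears because a curved boundary is equidistributed modulo the lattice generated by the noise.

When the Gaussian curvature does not vanish, accuracy $\epsilon$ in the 1-Wasserstein distance takes $\epsilon^{-1-8/(d+6)-o(1)}$ iterations. Projection in place of reflection has bias at least of order $\sqrt\eta$ at step size $\eta$, so reflection is strictly better. We also show that RGLD is not of first order in total variation: its bias is at least of order $\eta^{d/(d+1)}$.

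## 1 Introduction

Let $K\subset\mathbb R^d$ be a compact smooth domain and $f$ a smooth function, neither of them assumed convex. Langevin methods approach the problem $\min_{x\in K}f(x)$ by sampling from the Gibbs density $\pi\propto e^{-\beta f}\mathbf 1_K$. Sato, Takeda, Kawai and Suzuki (2022) proposed to do so with RGLD,

$$X_{k+1}=\mathcal R_K\big(X_k-\eta\nabla f(X_k)+\sigma\xi_{k+1}\big),\qquad \sigma=\sqrt{2\eta/\beta}.\tag{1}$$

Here $\mathcal R_K=2\mathcal P_K-I$, the map $\mathcal P_K$ is the nearest-point projection, and the $\xi_k$ are independent and uniform on $\{\pm1\}^d$. Bounded noise makes the reflection well defined on a non-convex set. They bounded the error of the time average of $f(X_k)$.

Two questions remain. The first is whether (1) samples from $\pi$ in total variation, as one expects of a Langevin sampler with Gaussian noise. The second is whether reflection is really better than projection. Sato et al. noted that the analysis of projected gradient Langevin dynamics (PGLD) might be improvable, and their two-dimensional experiment showed little difference between the two.

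Without a boundary, the first question is easy for a smooth initial density. One step has $L^1$ error $O(\eta^2)$, and these errors can be added. With a boundary this argument fails. The mass folded back by $\mathcal R_K$ does not fit exactly against the mass that stayed inside. It leaves gaps and overlaps of width about $\eta$, which we call *seams*, and on them the density is wrong by a constant factor. One step therefore has $L^1$ error of order $\eta$, and about $1/\eta$ steps are needed. Gaussian noise would erase such a defect at once. Rademacher noise only translates it.

| | Algorithm and noise | Domain | Criterion | Iterations |
|---|---|---|---|---|
| Bubeck et al. (2018), convex $f$ | PGLD, Gaussian | convex | total variation | $\epsilon^{-12}$ |
| Lamperski (2021) | PGLD, Gaussian | convex | $W_1$ | $\epsilon^{-4}$ |
| Ni et al. (2026) | PGLD, Gaussian | non-convex | $W_1$ | $\epsilon^{-2}$ |
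| Sato et al. (2022) | RGLD, Rademacher | non-convex | time average of $f$ | $\epsilon^{-3}$ |
| Leimkuhler et al. (2023) | RGLD, Rademacher | non-convex | one smooth observable | $\epsilon^{-1}$ |
| This work | RGLD, Rademacher | non-convex | $W_1$ | $\epsilon^{-1-8/(d+6)-o(1)}$ |
| This work | RGLD, Rademacher | non-convex | total variation | $\epsilon^{-2-32/(d-2)-o(1)}$ |

Table 1: Dependence on the accuracy $\epsilon$, omitting logarithms and all other parameters. The entry for Ni et al. follows from their Theorems 2.3 and 2.4. The last two rows assume $d\ge3$, non-vanishing Gaussian curvature and a smooth initial density.

**Our Contributions**

- We prove that the last iterate of RGLD converges in total variation at a polynomial rate (Theorem 3.3). No condition other than smoothness is placed on $f$, which may be quadratic or constant.
- We separate reflection from projection. The $W_1$ error of RGLD has order strictly greater than $1/2$, and under non-vanishing curvature the order tends to $1$ as $d$ grows. The order of PGLD is at most $1/2$ on every smooth domain (Proposition 4.2).
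- We prove that the seams cannot be removed completely. The total variation bias is at least of order $\eta^{d/(d+1)}$, an exponent familiar from lattice-point counting (Theorem 4.1).

**Related Works on GLD** Bossy et al. (2004) proved first-order weak convergence of the symmetrized Euler scheme. Leimkuhler et al. (2023) did so for Rademacher increments and treated ergodic limits. Both works use smooth test functions. The order $1/2$ for projection goes back to Costantini et al. (1998). The closest sampling result on non-convex domains is that of Ni et al. (2026), who use projection and Gaussian noise. Total variation estimates for non-Gaussian schemes, such as those of Bally and Rey (2016), require the noise to have an absolutely continuous component.

Our proof borrows from several areas. Discarding nearly rational normals in a boundary layer is an idea from homogenization (Gérard-Varet and Masmoudi, 2012). The second-moment estimate is in the spirit of Kendall (1948) on randomly translated ovals and of Kaufman (1968) on projections. Measuring a source against a Dirichlet form follows Kipnis and Varadhan (1986), and our dyadic averaging is a version of the flow lemma of Jara and Menezes (2018).

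## 2 The Algorithm: RGLD

**Notation** Let $s$ be the signed distance to $\partial K$, positive inside $K$. Near $\partial K$, write $x=p+s\,n(p)$, where $p=p(x)$ is the nearest boundary point and $n=\nabla s$ is the inward normal. The mirror image of $x$ is $x^*=p-s\,n(p)$. Surface measure is written $dp$ or $|\cdot|$, and $\mathfrak k$ is the Gaussian curvature of $\partial K$.

We write $\|\cdot\|_1$ for the total variation norm and $W_1$ for the Euclidean 1-Wasserstein distance. Measures are identified with their densities. Constants $C,c>0$ may depend on $K,f,\beta,d$ and the initial density, but not on $\eta$ or on the number of iterations.

**Algorithm 2.1** (RGLD). Put $g(x)=x-\eta\nabla f(x)$ and draw $X_0\sim\rho_0$. For $k\ge0$, set $X'_{k+1}=g(X_k)+\sigma\xi_{k+1}$. Let $X_{k+1}=X'_{k+1}$ if this point lies in $K$, and $X_{k+1}=(X'_{k+1})^*$ otherwise.

Throughout, $\eta$ is small enough for the algorithm to be well defined and for $g$ to be a diffeomorphism near $K$. Let $P$ be the Markov operator and $P^*$ its action on measures, so that $X_k$ has law $\rho_k=P^{*k}\rho_0$.

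The limiting reflected diffusion has generator $\mathcal A=\beta^{-1}\Delta-\nabla f\cdot\nabla$ with Neumann boundary condition, and spectral gap $\lambda_*>0$. Its density at time $t$ is $q_t=\pi e^{t\mathcal A}(\rho_0/\pi)$. It satisfies $\|q_t-\pi\|_1\le Ce^{-\lambda_*t}$ and the no-flux condition

$$\partial_nq+\beta q\,\partial_nf=0\quad\text{on }\partial K.\tag{2}$$

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1** (Conditions on $K$).

1. $K$ is the closure of a bounded connected open set with $C^\infty$ boundary.
2. There is $a>0$ such that $|\{p\in\partial K:|\mathfrak k(p)|\le t\}|\le Ct^a$ for all $t>0$.

The second condition holds for every real-analytic boundary. Indeed, on each component, $\mathfrak k$ is analytic and is nonzero at a point farthest from the origin, so the Łojasiewicz inequality applies. The curvature vanishes nowhere on the thick-walled sphere of Sato et al., or on an ellipsoid with disjoint ellipsoidal holes.

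**Assumption 3.2** (Conditions on $f$ and $\rho_0$).

1. $f$ is $C^\infty$ on a neighborhood of $K$.
2. $\rho_0/\pi$ is $C^\infty$ and is constant near $\partial K$.

For example, $\rho_0$ can be any smooth bump inside $K$. Some randomness in $X_0$ is necessary for convergence in total variation, because otherwise $X_k$ takes finitely many values.

### 3.2 Main Result: Convergence Rate of RGLD

**Theorem 3.3** (Main Theorem). *Let $d\ge3$ and let Assumptions 3.1 and 3.2 hold. There are $\alpha,\eta_0,C>0$ such that, for all $\eta\le\eta_0$ and $N\ge0$,*

$$\|\rho_N-q_{N\eta}\|_1\le C(1+N\eta)\,\eta^{\alpha},\tag{3}$$

$$W_1(\rho_N,q_{N\eta})\le C(1+N\eta)\,\eta^{1/2+\alpha}.\tag{4}$$

*If $\mathfrak k$ vanishes nowhere, then $\alpha$ can be any positive number smaller than*

$$\alpha_d=\frac{d-2}{2(d+14)}.$$

Take $N\eta$ of order $\lambda_*^{-1}\log(1/\epsilon)$. Then $\rho_N$ is within $\epsilon$ of $\pi$ after $\tilde O(\epsilon^{-1/\alpha})$ iterations in total variation, and after $\tilde O(\epsilon^{-2/(1+2\alpha)})$ iterations in $W_1$. This gives the last two rows of Table 1. Note that the error in (4) is of smaller order than the mesh $\sigma$ of the noise.

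For strongly convex problems, the random start and the restriction on the time horizon can be removed at an exponentially small cost in resolution.

**Corollary 3.4.** *In Theorem 3.3, suppose that $K$ is convex and $\nabla^2f\succeq\mu I$ with $\mu>0$. For every initial law and every $N\ge\eta^{-1-\alpha/2}$, one can couple $X_N$ with $Y\sim\pi$ so that*

$$\mathbb P\Big(|X_N-Y|>\operatorname{diam}(K)\,e^{-\mu\eta^{-\alpha/2}}\Big)\le C\eta^{\alpha/2}.$$

*Proof.* Run a second chain, started from $\pi$, during the last $\lceil\eta^{-1-\alpha/2}\rceil$ steps and with the same noise. The map $\mathcal R_K$ is nonexpansive and $g$ contracts by the factor $1-\mu\eta$. Apply (3) to the second chain and use a maximal coupling. ∎

**Remark 3.5.** We do not track the dependence of $C$ and $\eta_0$ on $d$ and $\beta$. If Assumption 3.1.2 is weakened to $\mathfrak k\ne0$ almost everywhere, the proof gives (3) with $o(1)$ in place of $\eta^\alpha$.

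### 3.3 Proof of Theorem 3.3

We measure the one-step error in a norm weaker than $L^1$. Let $K'=g(K)$. For $v:K\to[-1,1]$, put $\tilde v=v\circ g^{-1}$ and

$$\mathcal E(v)=\sum_{i=1}^d\int_{K'\cap(K'-2\sigma e_i)}|\tilde v(x+2\sigma e_i)-\tilde v(x)|^2\,dx.$$

Define

$$\|h\|_*=\sup_{|v|\le1}\frac{|\int vh|}{1+\sigma^{-1}\mathcal E(v)^{1/2}}\le\|h\|_1.$$

The form $\mathcal E$ only compares points in the same coset of $2\sigma\mathbb Z^d$. The first lemma says that errors which are small in $\|\cdot\|_*$ accumulate to an error which is small in $L^1$.

**Lemma 3.6** (Stability). *Let $\kappa>0$, and let $w_k,h_k\in L^1(K)$ satisfy $w_{k+1}=P^*w_k+h_k$. If $\|w_0\|_1\le\kappa$ and $\|h_k\|_*\le\eta\kappa$ for all $k$, then $\|w_k\|_1\le C\kappa(1+k\eta)$.*

For a smooth function $q$, the one-step error is

$$r[q]=P^*q-q-\eta\nabla\cdot(\beta^{-1}\nabla q+q\nabla f).$$

**Lemma 3.7** (Corrector). *Let $d\ge3$ and $0<\alpha<\alpha_d$. There are $b>0$ and, for each small $\eta$, a linear map $q\mapsto\chi[q]\in L^1(K)$, defined on the smooth functions satisfying (2), such that $\|\chi[q]\|_1\le C\eta^\alpha$ and*

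$$\big\|r[q]-\chi[q]+P^*\chi[q]\big\|_*\le C\eta\big(\eta^\alpha+|\{|\mathfrak k|\le\eta^b\}|\big).$$

*The constant is uniform over bounded subsets of $C^\infty(K)$.*

*Proof of (3).* By Assumption 3.2.2, $\rho_0/\pi$ lies in the domain of every power of $\mathcal A$. By elliptic regularity, $q_t$ and its time derivatives are bounded in $C^\infty(K)$, uniformly in $t\ge0$. Put $\chi_k=\chi[q_{k\eta}]$ and $w_k=\rho_k-q_{k\eta}-\chi_k$. Then

$$w_{k+1}-P^*w_k=\big(r[q_{k\eta}]-\chi_k+P^*\chi_k\big)+(\chi_k-\chi_{k+1})+O(\eta^2).$$

By linearity, $\|\chi_k-\chi_{k+1}\|_1\le C\eta^{1+\alpha}$. Lemmas 3.6 and 3.7 now give

$$\|\rho_N-q_{N\eta}\|_1\le C(1+N\eta)\big(\eta^\alpha+|\{|\mathfrak k|\le\eta^b\}|\big).$$

The last area is $O(\eta^{ab})$. It is zero for small $\eta$ if $\mathfrak k$ vanishes nowhere. ∎

Appendix D deduces (4) from (3).

### 3.4 Strategy for Proving Lemma 3.7

Appendix A shows that $r[q]$ is a superposition of thin slabs along $\partial K$, with total mass zero on each normal line. We let the algorithm move these slabs for $J$ steps, where $J$ is a negative power of $\eta$, and put the intermediate stages into the corrector.

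After $J$ steps, each slab is close to a translate of $\partial K$ by a random-walk displacement. Two different translates of a curved surface cross transversally, so their oscillating parts are almost orthogonal. Hence the norm $\|\cdot\|_*$ sees only coincidences between random-walk positions, and these are rare enough when $d\ge3$. The non-oscillating part is removed by solving a one-dimensional Poisson equation on each normal line. Its solvability condition is exactly (2).

Lemmas 3.6 and 3.7 are proved in Appendices B and C.

## 4 Lower Bounds and Comparison of Reflection and Projection

In this section $d\ge2$, and only Assumptions 3.1.1 and 3.2.1 are needed. The proofs are in Appendix E.

**Theorem 4.1.** *Suppose that $\mathfrak k\ne0$ and $\Delta s+\beta\partial_nf\ne0$ at some boundary point. For each small $\eta$ there is an integer $J\asymp\eta^{-1/(d+1)}$ such that, for every initial law and every $k$,*

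$$\|\rho_k-\pi\|_1+\|\rho_{k+J}-\pi\|_1\ge c\,\eta^{d/(d+1)}.$$

*In particular, every invariant law $\nu$ of RGLD satisfies $\|\nu-\pi\|_1\ge\frac c2\eta^{d/(d+1)}$.*

At a point of $K$ farthest from the origin, $\mathfrak k\ne0$ and $\Delta s<0$. So for any $K$ and $f$, the hypothesis holds for all $\beta$ with at most one exception.

The quantity $\eta^{d/(d+1)}\asymp\sigma^{2d/(d+1)}$ is the relative error in the lattice-point theorem of Hlawka (1950) at mesh $\sigma$. It is also the relative volume of a ball missed by the convex hull of its lattice points (Bárány and Larman, 1998).

**Proposition 4.2.** *Replace $\mathcal R_K$ by $\mathcal P_K$ in (1). For small $\eta$, every initial law and every $k_0$,*

$$\max_{k_0\le k\le k_0+\lceil1/\eta\rceil}W_1(\operatorname{law}X_k,\pi)\ge c\sqrt\eta .$$

Thus PGLD needs $\eta=O(\epsilon^2)$ to stay within $\epsilon$ of $\pi$ in $W_1$ for one unit of time. In the setting of Theorem 3.3, RGLD does so with a polynomially larger step.

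## 5 Conclusion and Future Work

RGLD samples from the Gibbs distribution in total variation, and it is more accurate than its projected counterpart in $W_1$. Both facts come from the interaction between the curvature of the boundary and the lattice of the noise.

Our upper and lower exponents in total variation do not match. We do not prove an upper bound for $d=2$, where the random walk in our argument is recurrent. For non-convex problems, our bounds need a random start and grow linearly with $N\eta$. They do not decide whether the invariant laws of RGLD have densities.

## References

Bally, V. and Rey, C. (2016). Approximation of Markov semigroups in total variation distance. *Electronic Journal of Probability*, 21.

Bárány, I. and Larman, D. G. (1998). The convex hull of the integer points in a large ball. *Mathematische Annalen*, 312.

Bossy, M., Gobet, E., and Talay, D. (2004). A symmetrized Euler scheme for an efficient approximation of reflected diffusions. *Journal of Applied Probability*, 41.

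Bubeck, S., Eldan, R., and Lehec, J. (2018). Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete & Computational Geometry*, 59.

Costantini, C., Pacchiarotti, B., and Sartoretto, F. (1998). Numerical approximation for functionals of reflecting diffusion processes. *SIAM Journal on Applied Mathematics*, 58.

Gérard-Varet, D. and Masmoudi, N. (2012). Homogenization and boundary layers. *Acta Mathematica*, 209.

Hlawka, E. (1950). Über Integrale auf konvexen Körpern I. *Monatshefte für Mathematik*, 54.

Jara, M. and Menezes, O. (2018). Non-equilibrium fluctuations of interacting particle systems. arXiv:1810.09526.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika*, 15.

Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quarterly Journal of Mathematics*, 19.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104.

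Lamperski, A. (2021). Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. *Conference on Learning Theory*.

Leimkuhler, B., Sharma, A., and Tretyakov, M. V. (2023). Simplest random walk for approximating Robin boundary value problems and ergodic limits of reflected diffusions. *Annals of Applied Probability*, 33.

Lunardi, A. (1995). *Analytic Semigroups and Optimal Regularity in Parabolic Problems*. Birkhäuser.

Ni, B., Wang, X., Wang, Y., and Zhu, L. (2026). Projected stochastic gradient Langevin dynamics for constrained sampling on non-convex domains. arXiv:2612.11298.

Sato, K., Takeda, A., Kawai, R., and Suzuki, T. (2022). Convergence error analysis of reflected gradient Langevin dynamics for globally optimizing non-convex constrained problems. arXiv:2203.10215.

## A The One-Step Error

We describe measures near $\partial K$ on $\partial K\times\mathbb R$, and map them to $K$ by

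$$\Pi(p,z)=p+\sigma|z|\,n(p).$$

Given a smooth $q$ and $\xi\in\{\pm1\}^d$, define on $\partial K$

$$a_\xi=\tfrac12\nabla^2s(\xi,\xi)+\tfrac\beta2\partial_nf,\qquad b_{\xi,t}=(\xi\cdot n)\big(\xi\cdot\nabla q-t(\xi\cdot n)(\partial_nq+q\Delta s)\big).$$

For $U\in\mathbb R$, define the weights

$$B_{\xi,1}(p,U)=\tfrac12q\,\operatorname{sign}(a_\xi)\mathbf 1_{|U|<|a_\xi|},\qquad B_{\xi,t}(p,U)=\tfrac12b_{\xi,t}\mathbf 1_{|U|<1}\quad(0<t<1).$$

The *slab* $\mu_{\xi,t}$ is the image of $B_{\xi,t}\,dp\,dU$ under $(p,U)\mapsto(p,\ t\xi\cdot n(p)+\sigma U)$. The slabs with $t=1$ are the seams. Put

$$\Sigma[q]=\mathbb E_\xi\Big[\mu_{\xi,1}+\int_0^1\mu_{\xi,t}\,dt\Big].$$

This measure is even in $z$, by the symmetry $(\xi,U)\mapsto(-\xi,-U)$. Its mass on the line above $p$ is

$$\mathbb E_\xi\Big[qa_\xi+\int_0^1b_{\xi,t}\,dt\Big]=\tfrac12(\partial_nq+\beta q\,\partial_nf),\tag{5}$$

which vanishes under (2). Functions of $p$ are extended to a fixed collar of $\partial K$ as constants along normals, and by zero beyond it.

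**Lemma A.1.** *We have $r[q]=O(\eta^2)$ on $\{s\ge C\sigma\}$, and $\int_0^{C\sigma}|r[q](p+sn)|\,ds\le C\sigma^2$ for every $p$. In particular, $\|P^*1-1\|_1\le C\eta$. For $\psi:\partial K\to[0,1]$,*

$$\big\|\psi\,r[q]-\sigma^2\Pi(\psi\Sigma[q])\big\|_1\le C\sigma^3+C\sigma^2\int\psi\,\mathbf 1\{\min_\xi|\xi\cdot n|\le C\sigma\}\,dp.$$

*Proof.* The image of $q$ under $g$ is $\hat q\mathbf 1_{K'}$, where $\hat q$ extends smoothly and $\hat q=q+O(\eta)$. The Jacobian of the mirror is $m=1-2s\Delta s+O(s^2)$. Since $\xi$ is symmetric, for $y=p+sn\in K$,

$$P^*q(y)=\mathbb E\big[(\hat q\mathbf 1_{K'})(y-\sigma\xi)+m(y)(\hat q\mathbf 1_{K'})(y^*+\sigma\xi)\big].$$

The second term is absent when $s\ge C\sigma$. The odd moments of $\xi$ vanish, so Taylor's formula gives

$$\mathbb E\hat q(y-\sigma\xi)=q+\eta\nabla\cdot(\beta^{-1}\nabla q+q\nabla f)+O(\eta^2).$$

Now $K'=\{s\circ g^{-1}\ge0\}$ and $s\circ g^{-1}=s+\eta\partial_nf+O(\eta^2)$. Therefore $y-\sigma\xi\in K'$ exactly when $s\ge s_-$, and $y^*+\sigma\xi\in K'$ exactly when $s\le s_+$, where

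$$s_\pm=\sigma\xi\cdot n\pm\sigma^2a_\xi+O(\sigma^3).$$

It follows that

$$r[q](y)=\mathbb E\big[m(y)\hat q(y^*+\sigma\xi)\mathbf 1_{s\le s_+}-\hat q(y-\sigma\xi)\mathbf 1_{s<s_-}\big]+O(\eta^2).$$

Up to an error of $O(\sigma^3)$ in $L^1(ds)$, the expression in brackets is

$$q(p)\big(\mathbf 1_{s\le s_+}-\mathbf 1_{s<s_-}\big)+2\big(\sigma\xi\cdot\nabla q-s(\partial_nq+q\Delta s)\big)\mathbf 1_{s<\sigma\xi\cdot n}.\tag{6}$$

This proves the first assertions.

If $\xi\cdot n\le-C\sigma$, then (6) vanishes for $s\ge0$. If $\xi\cdot n\ge C\sigma$, its first term corresponds to $\sigma^2\Pi(\mu_{\xi,1}+\mu_{-\xi,1})$. In its second term, substitute $s=\sigma t\,\xi\cdot n$. This term has variation $O(\sigma)$ in $s$, so averaging it over shifts of size $\sigma^2$ costs $O(\sigma^3)$. The result is the contribution of the slabs with $t<1$. Finally, $dx=(1+O(\sigma))\,dp\,ds$ in the layer. ∎

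## B Proof of Lemma 3.6

Put $\mathcal N(w)=\int_K\sqrt{\kappa^2+w^2}$ and $v=w/\sqrt{\kappa^2+w^2}$. We apply $P^*$ to the vector-valued density $(\kappa,w)$ in three stages.

The image under $g$ has the same $L^1$ norm, and its modulus is at least $\kappa/2$ on $K'$. Its unit direction has second coordinate $\tilde v$.

Next we average over the $2^d$ translations. Nonzero vectors satisfy

$$|V|+|V'|-|V+V'|\ge\tfrac14\min(|V|,|V'|)\,\Big|\frac V{|V|}-\frac{V'}{|V'|}\Big|^2.$$

Apply this to two translations that differ only in coordinate $i$, integrate, and average over $i$. The $L^1$ norm decreases by at least $c\kappa\mathcal E(v)$.

Finally, the image under $\mathcal R_K$ does not increase the norm. Hence

$$\int_K|(\kappa P^*1,P^*w)|\le\mathcal N(w)-c\kappa\mathcal E(v).$$

In particular $c\kappa\mathcal E(v)\le\mathcal N(w)$. By Lemma A.1,

$$\mathcal N(P^*w)\le\mathcal N(w)-c\kappa\mathcal E(v)+C\kappa\eta.$$

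Let $v_k$ correspond to $w_k$. Convexity and $\eta\asymp\sigma^2$ give

$$\mathcal N(w_{k+1})-\mathcal N(P^*w_k)\le\int v_{k+1}h_k\le\eta\kappa\big(1+\sigma^{-1}\mathcal E(v_{k+1})^{1/2}\big)\le C\kappa\eta+\tfrac{c\kappa}2\mathcal E(v_{k+1}).$$

So $\mathcal N(w_k)-\frac{c\kappa}2\mathcal E(v_k)$ increases by at most $C\kappa\eta$ per step. This quantity is at most $C\kappa$ at $k=0$ and is always at least $\frac12\|w_k\|_1$. ∎

## C Proof of Lemma 3.7

Choose an even integer $J\asymp\sigma^{-4/(d+14)}$, so that

$$\kappa_0:=\eta^{\alpha_d}\asymp\sigma J^4\asymp J^{-(d-2)/4}.$$

Put $\gamma=\eta^b$, where $b>0$ will be small. In this appendix, $x\lesssim y$ means $x\le C\gamma^{-C'}y$ with $C'$ depending only on $d$. This absorbs logarithms. A quantity is *negligible* if it is $O(\sigma^M)$ for every $M$. Negligible tails outside the collar are discarded without comment.

We twice use the elementary bound

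$$\|\Phi_*h-h\|_1\le C\|\Phi-\mathrm{id}\|_{C^1}\|h\|_{BV}\tag{7}$$

for diffeomorphisms $\Phi$ close to the identity.

### C.1 Localization and the Unfolded Chain

Cover $\{|\mathfrak k|\ge\gamma\}$ by $\lesssim1$ boundary balls of radius $c\gamma$ centered in this set. Call the concentric balls of triple radius *patches*. For small $c$, on each patch,

$$|n(p)-n(p')|\ge c'\gamma|p-p'|.\tag{8}$$

Consequently, for subsets $E$ of the unit sphere and vectors $m\ne0$, we have on each patch

$$|\{p:n(p)\in E\}|\lesssim|E|,\qquad|\{p:|m\cdot n(p)|\le x\}|\lesssim x/|m|.\tag{9}$$

Take smooth $\psi_i\ge0$, supported in the doubled balls, with $j$-th derivatives $O(\gamma^{-j})$. Arrange that $\sum\psi_i\le1$, with equality on $\{|\mathfrak k|\ge\gamma\}$. By Lemma A.1,

$$\big\|(1-\textstyle\sum\psi_i)\,r[q]\big\|_1\le C\eta\big(\eta+|\{|\mathfrak k|\le\gamma\}|\big).$$

It therefore suffices to treat one $\psi=\psi_i$. We multiply all weights by $\psi$ and write $\Sigma=\psi\Sigma[q]$. Lemma A.1 and (9) give

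$$\|\psi\,r[q]-\sigma^2\Pi\Sigma\|_1\lesssim\sigma^3.\tag{10}$$

Let $\omega=(\omega_k)$ be independent Rademacher vectors. Define a chain on $\partial K\times\mathbb R$ by

$$\varsigma_k=\operatorname{sign}Z_k,\qquad x'=g(\Pi(p_k,Z_k))+\sigma\varsigma_k\omega_{k+1},\qquad(p_{k+1},Z_{k+1})=\big(p(x'),\ \varsigma_ks(x')/\sigma\big),$$

with $\operatorname{sign}0=1$. Its image under $\Pi$ is RGLD. Thus its action $\hat P$ on measures satisfies $\Pi\hat P=P^*\Pi$. Taylor's formula gives

$$p_{k+1}=p_k+\sigma O(1),\qquad Z_{k+1}=Z_k+\omega_{k+1}\cdot n(p_k)+\sigma O(1).\tag{11}$$

For fixed $\varsigma_k$ and $\omega_{k+1}$, both terms $O(1)$ are smooth functions of $(p_k,\sigma Z_k)$ with bounded derivatives. Let $\bar P$ be the action of the flat chain $(p,z)\mapsto(p,z+\omega_1\cdot n(p))$.

Until the end of Section C.4, fix a slab $\mu=\mu_{\xi,t}$ with weight $B$. Start the chain at $(p,\ t\xi\cdot n(p)+\sigma U)$, and put

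$$S_k=t\xi+\omega_1+\dots+\omega_k.$$

Let $t'=\min(t,1-t)$ if $t<1$, and $t'=1$ if $t=1$. Either $|S_k|\ge t'$, or else $t=1$ and $S_k=0$. Since $J$ is even, $S_J\ne0$.

Call $\varsigma=(\varsigma_0,\dots,\varsigma_{J-1})$ the *pattern* of $(p,U)$. If we prescribe $\omega$ and $\varsigma$, the iterates become smooth functions of $(p,U)$. For $k\le J$ they satisfy, in every $C^j$ norm,

$$p_k^\varsigma=p+O(\sigma J),\qquad Z_k^\varsigma=S_k\cdot n(p)+\sigma U+O(\sigma J^2).\tag{12}$$

Indeed, in the coordinates $(p,\sigma z)$ each step is $\mathrm{id}+O(\sigma)$, and $\sigma J\le1$. This gives the first estimate, and summing (11) gives the second. The variable $U$ enters only through $\sigma Z_0$, so the $U$-derivatives of both remainders carry an extra factor $\sigma^2$.

The image of $\{U=0\}$ at time $J$ is the graph of a function

$$\Psi_\varsigma=S_J\cdot n+O(\sigma J^2),\tag{13}$$

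again in every $C^j$ norm. For a weight $h(p,U)$, let $F_\omega h$ be the image of $h\,dp\,dU$ under

$$(p,U)\mapsto(p,\ \Psi_\varsigma(p)+\sigma U),$$

where $\varsigma$ is the actual pattern of $(p,U)$. Define $\bar F_\omega h$ in the same way, with $S_J\cdot n$ in place of $\Psi_\varsigma$. Then $\mathbb E\bar F_\omega B=\bar P^J\mu$.

### C.2 Removing Changes of Pattern

Let $R$ be the number of $k\le J$ with $S_k=0$. The expected number of returns to the origin of a walk with Rademacher steps is

$$\sum_{m\ge1}\Big(\tbinom{2m}m4^{-m}\Big)^d\le\sum_{m\ge1}(3m)^{-3/2}<1.$$

Its return probability is thus less than $1/2$, and $\mathbb E2^R\le C$.

**Lemma C.1.** *For $\sigma J\le\delta\le\gamma^2$ there are cutoffs $\theta_\delta,\bar\theta_\delta$ with values in $[0,1]$, depending on $\omega$, with the following properties.*

*(a) The discarded mass satisfies*

$$\mathbb E\int|B|\big(1-\theta_\delta+\delta|\nabla\theta_\delta|\big)\lesssim\frac{J^2\delta+\sigma J^3}{t'},\qquad\mathbb E\int|B|(1-\bar\theta_\delta)\lesssim\frac{\delta+\sigma J^2}{t'}.$$

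*(b) The functions $B\bar\theta_\delta$ and $B_\varsigma=B\theta_\delta\mathbf 1\{\text{pattern}=\varsigma\}$ are smooth, with $j$-th derivatives $O(\delta^{-j})$. Their images under $F_\omega$ and $\bar F_\omega$ are supported in $\{|z|\ge\delta\}$.*

*(c) For each $p$, at most $2^R$ of the functions $B_\varsigma(p,\cdot)$ are nonzero. In total, at most $CJ^d2^R$ of the $B_\varsigma$ are nonzero.*

*Proof.* Work on the patch times a bounded interval of $U$, and fix a large constant $C_0$. Let $D$ be the set where at least one of the following holds:

1. $|S_k\cdot n(p)|\le C_0(\delta(1+|S_k|)+\sigma J^2)$ for some $k\le J$ with $S_k\ne0$;
2. $|Z_k|\le C_0\sigma J^2\delta$ for some $k\le J$ with $S_k=0$;
3. $(p,U)$ is within $2\delta$ of the graphs $U=\pm a_\xi(p)$ or $U=\pm1$.

By (9), the first set has measure $\lesssim J(\delta+\sigma J^2)/t'$. The third has measure $O(\delta)$.

For $p$ outside the first set, (12) gives $\varsigma_k=\operatorname{sign}(S_k\cdot n(p))$ whenever $S_k\ne0$. So, as $U$ varies, at most $2^i$ partial patterns occur before the $i$-th zero of $S$. Each has $\partial_UZ_k^\varsigma\ge\sigma/2$. The second set therefore adds measure at most $C2^RJ^2\delta$.

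Let $\theta_\delta$ be the indicator of $D^c$, mollified at radius $\delta/2$. Its bounds in (a) follow from the estimate of $\mathbb E|D|$.

The pattern is constant on the $\delta$-ball around any point of $D^c$, by induction on $k$. When $S_k\ne0$, use (12) and the failure of condition 1. When $S_k=0$, use the failure of condition 2 and the fact that $Z_k^\varsigma$ is $C\sigma J^2$-Lipschitz. This proves the smoothness in (b). The statement about supports follows from (13) and the failure of condition 1 for $k=J$.

Define $\bar\theta_\delta$ in the same way, using only condition 3 and the case $k=J$ of condition 1. For (c), note that the hyperplanes $S_k^\perp$ divide $\mathbb R^d$ into at most $CJ^d$ cells. ∎

For each pattern, the map

$$(p,U)\mapsto\big(p_J^\varsigma,\ (Z_J^\varsigma-\Psi_\varsigma(p_J^\varsigma))/\sigma\big)$$

is $\mathrm{id}+O(\sigma J)$ in $C^1$, by (12) and the remark on $U$-derivatives. Apply (7) to each $B_\varsigma$ with $\delta=\sigma J$, and sum using Lemma C.1(a). We obtain

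$$\|\hat P^J\mu-\mathbb EF_\omega B\|_1\lesssim\sigma J^3/t'.\tag{14}$$

### C.3 Almost Orthogonality

Let $Q_0$ be convolution in $z$ with an even Schwartz function $\phi_0$. We take $\hat\phi_0$ equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. For $\lambda=1,2,4,\dots$, let $Q_\lambda$ have symbol $\hat\phi_0(\tau/2\lambda)-\hat\phi_0(\tau/\lambda)$. Its kernel is $\lambda\phi(\lambda z)$, where $\phi$ is even and has Schwartz antiderivatives of every order.

**Lemma C.2.** *Let $\gamma^{-3}\le\lambda\le\sigma^{-3}$ and $\delta=\max(\sigma J,1/(\gamma\lambda))$. Let $H_\omega$ be one of $F_\omega(B\theta_\delta)$, $\bar F_\omega(B\theta_\delta)$ and $\bar F_\omega(B\bar\theta_\delta)$. Then*

$$\|\Pi Q_\lambda\mathbb EH_\omega\|_*\lesssim\kappa_0.$$

*Proof.* Let $G_\omega$ be the density of $g_*\Pi Q_\lambda H_\omega$, which is supported in $K'$. Put $G=\mathbb EG_\omega$. A slab has thickness $O(\sigma^2)$ and density $O(\sigma^{-2})$ in $\mathbb R^d$. Since $Q_\lambda$ is bounded on $L^2$, Lemma C.1(c) gives

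$$\mathbb E\|G_\omega\|_2^2\le C\sigma^{-2}.\tag{15}$$

*Step 1: packets.* Fix $U$, the pattern, and one of the half-spaces $\pm z\ge\delta$ containing the support of $H_\omega$. Since $\lambda\delta\ge1/\gamma$, the kernel of $Q_\lambda$ has a negligible tail across $z=0$. Up to negligible errors, $G_\omega$ is thus an integral over $U$ of at most $CJ^d2^R$ *packets*

$$A(x)\,\phi(\lambda\Theta(x)/\sigma).$$

The $j$-th derivatives of $A$ are $O(\sigma^{-4}(\gamma\lambda)^j)$. By (13) and Taylor's formula, in every $C^j$ norm,

$$\Theta(x)=s(x-\sigma m)+O(\sigma^2J^2),\qquad m=\pm S_J.\tag{16}$$

*Step 2: two packets.* Take packets with labels $m$ and $m'$, and translate the first by $2\sigma k$, where $k\in\mathbb Z^d$. Put $\zeta=m+2k-m'$. We claim that their inner product is negligible if $|\zeta|\ge C_1/\gamma$, for a large constant $C_1$.

Use the coordinates $p=p(g^{-1}x)$ and $w=\Theta'(x)$. At fixed $w$, regard $\Theta(x-2\sigma k)$ as a function $h(p)$. By (16) and $\sigma J^2\le1$, all derivatives of $h$ of positive order are $O(\sigma|\zeta|)$.

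Outside $\{|w|,|h|\le\sigma\}$ the integrand is negligible. We may therefore insert a smooth cutoff to $\{|w|,|h|\le2\sigma\}$. On this set, the points $y=x-\sigma(m+2k)$ and $y'=x-\sigma m'$ lie within $C\sigma$ of the patch, and $|y-y'|=\sigma|\zeta|$. By (8), their normals make an acute angle of at least $c\gamma\sigma|\zeta|$. These normals are the gradients of the two phases, up to $O(\sigma^2J^2)$. Hence

$$|\nabla h|\ge c\gamma\sigma|\zeta|.$$

The field $V=\sigma\nabla h/|\nabla h|^2$ is consequently bounded, with $j$-th derivatives $O(\gamma^{-j})$. If $\phi_1$ is the Schwartz antiderivative of $\phi$, then

$$\phi(\lambda h/\sigma)=\lambda^{-1}V\cdot\nabla\big[\phi_1(\lambda h/\sigma)\big].$$

Each integration by parts in $p$ gains a factor $C\lambda^{-1}(\gamma\lambda+\gamma^{-1})\le C\gamma$. Derivatives of the inserted cutoff occur only where the antiderivatives of $\phi$ are negligible. Repeating this proves the claim.

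*Step 3: lattice averages.* Choose a signed coordinate vector $e$ with $e\cdot n\ge1/(2\sqrt d)$ in a ball of fixed radius around the patch. Put $m_0=8d^2e$. For dyadic $L\le c/\sigma$, let $M_L$ average the translations by $2\sigma k$ over

$$k\in Lm_0+\{0,\dots,L-1\}^d.$$

Expand $\|M_LG\|_2^2$ using independent pairs $(\omega,k)$ and $(\omega',k')$. By Step 2, only the event

$$|\pm S_J\pm S'_J+2(k-k')|\le C_1/\gamma\quad\text{for some signs}$$

gives a non-negligible contribution. Given $(\omega,k)$, this event has probability $\lesssim\min(L^{-d},J^{-d/2})$. On it, bound the inner product by $\frac12(\|G_\omega\|_2^2+\|G_{\omega'}\|_2^2)$. Then (15) yields

$$\|M_LG\|_2\lesssim\sigma^{-1}(L+\sqrt J)^{-d/2}.\tag{17}$$

*Step 4: the Dirichlet form.* The function $M_{2L}G$ is the average of the translates of $M_LG$ by $2\sigma L(m_0+\iota)$, for $\iota\in\{0,1\}^d$. Realize each translation by $8d^2L$ lattice steps along $e$, followed by at most $dL$ other steps. The first part gains more depth than the second can lose, so the path stays in $K'$. Summing increments along the path gives

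$$\Big|\int\tilde v\,(M_LG-M_{2L}G)\Big|\le CL\|M_LG\|_2\,\mathcal E(v)^{1/2}.$$

The same bound with $L=1$ applies to $G-M_1G$. Sum over $L$, and estimate the last average, with $L\asymp1/\sigma$, in $L^1$. Since $d\ge3$, (17) gives

$$\Big|\int\tilde vG\Big|\lesssim\sigma^{-1}J^{-(d-2)/4}\mathcal E(v)^{1/2}+\sigma^{(d-2)/2}.$$

Both $J^{-(d-2)/4}$ and $\sigma^{(d-2)/2}$ are $O(\kappa_0)$. ∎

### C.4 Summing over Frequencies

We claim that

$$\big\|\Pi(\hat P^J\mu-Q_0\bar P^J\mu)\big\|_*\lesssim\kappa_0/t'.\tag{18}$$

By (14), we may replace $\hat P^J\mu$ by $\mathbb EF_\omega B$. Write $I=Q_0+\sum_{1\le\lambda\le\sigma^{-3}}Q_\lambda+Q_\infty$. Except in the term $Q_\infty$, we use the splitting

$$\mathbb EF_\omega B=\mathbb E(F_\omega-\bar F_\omega)B+\bar P^J\mu.$$

*The highest frequencies.* We have $\|\partial_zF_\omega(B\theta_{\sigma J})\|_1\le C\sigma^{-2}$. Together with Lemma C.1(a), this gives $\|Q_\infty\mathbb EF_\omega B\|_1\lesssim\sigma J^3/t'$.

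*The difference $F_\omega-\bar F_\omega$.* The two maps have the same $p$-coordinate, and their $z$-coordinates differ by $O(\sigma J^2)$. For every weight $h$, therefore,

$$\|Q_\lambda(F_\omega-\bar F_\omega)h\|_1\le C\min(1,\lambda\sigma J^2)\|h\|_1.$$

The same holds for $Q_0$, with $\lambda=1$ on the right. This disposes of $Q_0$ and of all $\lambda<\gamma^{-3}$.

For larger $\lambda$, take $\delta$ as in Lemma C.2 and replace $B$ by $B\theta_\delta$. The cost in $L^1$ is

$$\lesssim\min(1,\lambda\sigma J^2)\,\big(J^2/\lambda+\sigma J^3\big)/t'\lesssim\sigma J^4/t'.$$

Lemma C.2 applies to the two remaining terms.

*The flat part at high frequency.* Put $\Lambda=1/(\gamma\kappa_0)$, which exceeds $\gamma^{-3}$ when $b$ is small. If $\lambda>\Lambda$, then $\delta\le\kappa_0$. Replacing $B$ by $B\bar\theta_\delta$ costs $\lesssim\kappa_0/t'$, and Lemma C.2 applies again.

*The flat part for $1\le\lambda\le\Lambda$.* On the line above $p$, the operator $\bar P^J$ has symbol $\prod_i\cos^J(\tau n_i)$. This is negligible throughout $\frac12\le|\tau|\le2\Lambda$, unless

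$$\sum_i\sin^2(\tau n_i)\le1/(\gamma^2J)$$

for some such $\tau$. In that case $n(p)$ is within $C/(\gamma\sqrt J|m|)$ of $m/|m|$ for some $m\in\mathbb Z^d$ with $0<|m|\le C\Lambda$. By (9), these points $p$ have area

$$\lesssim\sum_{0<|m|\le C\Lambda}(\sqrt J|m|)^{1-d}\lesssim\Lambda J^{-(d-1)/2}\lesssim\kappa_0.$$

Above them, $Q_\lambda\bar P^J\mu$ has bounded $L^1(dz)$ norm. Above all other points this norm is negligible, since $\bar P^J\mu$ is supported in $|z|\le CJ$.

There are $O(\log(1/\sigma))$ frequencies, so (18) follows.

### C.5 Completing the Proof

The left side of (18) is also at most $C$. Integrating over $t$ and averaging over $\xi$ gives

$$\big\|\Pi(\hat P^J\Sigma-Q_0\bar P^J\Sigma)\big\|_*\lesssim\kappa_0.\tag{19}$$

Let $\hat\Sigma(p,\tau)$ be the Fourier transform of $\Sigma$ in $z$. For $|\tau|\le1$, it is $\psi(p)$ times a smooth function with uniformly bounded derivatives. It is even in $\tau$, and it vanishes at $\tau=0$ by (5). On the same range, $1-\prod_i\cos(\tau n_i)\asymp\tau^2$. Thus

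$$\hat h_0(p,\tau)=\frac{\hat\phi_0(\tau)\,\hat\Sigma(p,\tau)}{1-\prod_i\cos(\tau n_i(p))}$$

defines a function $h_0$ that is smooth in $p$ and Schwartz in $z$. Put $h=\bar P^Jh_0$. Then

$$h-\bar Ph=Q_0\bar P^J\Sigma,\qquad\|h\|_1\lesssim1,\qquad\|\nabla h\|_1\lesssim J.$$

By (11), one step of the unfolded chain is a flat step composed with $\mathrm{id}+O(\sigma)$ on each of $\{z>0\}$ and $\{z<0\}$. Applying (7) on the two halves gives $\|(\hat P-\bar P)h\|_1\lesssim\sigma J$.

The corrector for this patch is

$$\chi=\sigma^2\,\Pi\Big(\sum_{j<J}\hat P^j\Sigma+h\Big).$$

It is linear in $q$ and satisfies $\|\chi\|_1\lesssim\sigma^2J\le\kappa_0$. Moreover,

$$\psi r[q]-\chi+P^*\chi=\big(\psi r[q]-\sigma^2\Pi\Sigma\big)+\sigma^2\Pi\big(\hat P^J\Sigma-Q_0\bar P^J\Sigma\big)+\sigma^2\Pi(\hat P-\bar P)h.$$

By (10) and (19), the right side has $\|\cdot\|_*$ norm $\lesssim\eta\kappa_0$. Sum over the patches, and choose $b$ so small that $\gamma^{-C'}\kappa_0\le\eta^\alpha$. ∎

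## D Proof of the Wasserstein Bound

Let $v$ be 1-Lipschitz with $\int v\pi=0$, and put $v_t=e^{t\mathcal A}v$. For every $\varepsilon>0$,

$$\|v_t\|_{C^j}\le C_\varepsilon t^{-(j-1)/2-\varepsilon}e^{-ct},\qquad j=3,4.\tag{20}$$

For $t\le1$, this follows by Sobolev interpolation, with $l$ large, from the standard Neumann estimates $\|v_t\|_{W^{j,l}}\le Ct^{-(j-1)/2}\|v\|_{W^{1,l}}$. These express analyticity of the semigroup on $L^l$ and elliptic regularity (see Lunardi, 1995). For $t\ge1$, use the spectral gap as well.

Put $E_t=(P-e^{\eta\mathcal A})v_t$ and $t_k=(N-1-k)\eta$. Then

$$\int v\,(\rho_N-q_{N\eta})=\sum_{k<N}\int E_{t_k}(\rho_k-q_{k\eta})+\sum_{k<N}\int E_{t_k}q_{k\eta}.\tag{21}$$

For $t=0$ we have $\|E_0\|_\infty\le C\sigma$, and Lemma A.1 gives $|\int E_0q_{k\eta}|\le C\eta$.

For $t\ge\eta$, extend $v_t$ to a neighborhood of $K$ with comparable norms, and split $E_t$ into three parts.

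1. The reflection part is $\mathbb E_x[v_t(X_1)-v_t(X_1')]$. By the Neumann condition and the cancellation of even Taylor terms used by Sato et al., it is $O(\sigma^3\|v_t\|_{C^3})$. It is supported in a layer of volume $O(\sigma)$.

2. The Euler part is $\mathbb E_xv_t(X_1')-v_t-\eta\mathcal Av_t$, which is $O(\eta^2\|v_t\|_{C^4})$. Write it as an integral Taylor remainder. When it is integrated against $q_{k\eta}$, one integration by parts improves the bound to $O(\eta^2\|v_t\|_{C^3})$.

3. The semigroup part is $-(e^{\eta\mathcal A}-I-\eta\mathcal A)v_t$, which is also $O(\eta^2\|v_t\|_{C^4})$. By self-adjointness in $L^2(\pi)$, its integral against $q_{k\eta}$ is $O(\eta^2e^{-ct})$.

By (20), for $t\ge\eta$,

$$\|E_t\|_\infty\le C\sigma^3t^{-1-\varepsilon}e^{-ct},\qquad\Big|\int E_tq_{k\eta}\Big|\le C\eta^2t^{-1-\varepsilon}e^{-ct}.$$

Substituting into (21) gives

$$W_1(\rho_N,q_{N\eta})\le C\eta^{1/2-\varepsilon}\max_{k\le N}\|\rho_k-q_{k\eta}\|_1+C\eta^{1-\varepsilon}.$$

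Hence (3) implies (4) after an arbitrarily small decrease of $\alpha$. This completes the proof of Theorem 3.3. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 4.1

Since $P^*$ contracts $\|\cdot\|_1$, it is enough to prove

$$\|P^{*J}\pi-\pi\|_1\ge c\sigma^2J,\qquad J=\lfloor c_0\sigma^{-2/(d+1)}\rfloor,$$

for a small constant $c_0$. We have $P^{*J}\pi-\pi=\sum_{j<J}P^{*j}r[\pi]$.

The average mass of the seams above $p$ is $\bar a=\frac12\pi(\Delta s+\beta\partial_nf)$. Choose a fixed patch on which the Gauss map is bi-Lipschitz and $\bar a\ne0$. Choose a smooth $\psi$ supported inside it, with $|\psi|\le1$ and $c_1=\int\psi\bar a\,dp>0$. For a large constant $L$, define

$$v(p,z)=\psi(p)\,\mathbf 1\big\{|z-m\cdot n(p)|\le L^3\sigma J\ \text{ for some }m\in\mathbb Z^d,\ |m|\le L\sqrt J\big\}.$$

This function is even in $z$, so it defines a test function on $K$. Since $\sigma J\to0$, only mass starting above the patch can reach its support in $J$ steps. By Lemma A.1, it suffices to show that $\int v\,d(\hat P^j\Sigma[\pi])\ge c_1/2$ for all $j<J$.

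Use the unfolded chain of Section C.1, whose definition is valid for $d\ge2$. The increments of $p_k$ are $O(\sigma)$ and have conditional mean $O(\sigma^2)$. Hence $\mathbb E|p_j-p|^2\le C\sigma^2J$. By (11),

$$Z_j-S_j\cdot n(p)=\sum_{k<j}\omega_{k+1}\cdot(n(p_k)-n(p))+O(\sigma J).$$

The sum is a martingale with second moment $O(\sigma^2J^2)$. So, with probability at least $1-C/L$,

$$|S_j|\le L\sqrt J,\qquad|p_j-p|\le L\sigma\sqrt J,\qquad|Z_j-S_j\cdot n(p)|\le L\sigma J.\tag{22}$$

For a seam, $S_j\in\mathbb Z^d$, and (22) forces the indicator in $v$ to equal one. The seams therefore contribute $c_1+O(1/L)+o(1)$.

The slabs with $0<t<1$ and $t'<1/L$ contribute $O(1/L)$. For the other slabs, suppose that (22) holds and the indicator equals one. Then $|m'\cdot n(p)|\le2L^3\sigma J$ for some $m'\in t\xi+\mathbb Z^d$ with $1/L\le|m'|\le2L\sqrt J$. The area of such points $p$ is at most

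$$\sum_{m'}\frac{CL^3\sigma J}{|m'|}\le C_L\,\sigma J^{(d+1)/2}\le C_L\,c_0^{(d+1)/2}.$$

Choose $L$ large and then $c_0$ small. ∎

### E.2 Proof of Proposition 4.2

Let $w$ be the maximum in the statement, and put $N=\lceil1/\eta\rceil$. Let $o_k=\operatorname{dist}(X'_{k+1},K)$, so that $o_k\le C\sigma$. All sums below run over $k_0\le k<k_0+N$. For a fixed smooth $u$ on $\mathbb R^d$, telescoping and Taylor's formula give

$$\sum_k\mathbb E\big[u(X_{k+1})-u(X'_{k+1})\big]=-N\eta\int_K\pi\mathcal Au+O(w+\eta)=\frac{N\eta}\beta\int_{\partial K}\pi\,\partial_nu+O(w+\eta).$$

Taking $u=s$ near $\partial K$, and then $u=s^2$ near $\partial K$, we obtain

$$\sum_k\mathbb Eo_k\ge c-C(w+\eta),\qquad\sum_k\mathbb Eo_k^2\le C(w+\eta).$$

We may assume that $w$ is small. The first inequality then gives $\sum_k\mathbb P(o_k>0)\ge c/\sigma$.

If $o_k>0$, then $X_{k+1}\in\partial K$. Since $\mathbb E[\min(\xi\cdot n,0)^2]=\frac12$, the conditional expectation of $o_{k+1}^2$ is then at least $\sigma^2/4$. Thus $\sum_k\mathbb Eo_k^2\ge c\sigma$, and the second inequality gives $w\ge c\sigma$. ∎
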